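\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
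\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Asymptotically sharp memory limits\\ for one-pass spectral estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simulation produces $T$ snapshots in $\R^N$, and an estimator may carry only $M$ bits from one time step to the next. Computation and read-only randomness are free. We find the best possible accuracy, including the leading constant, in two problems. For arbitrary snapshots of squared norm at most $N$, estimating $L$ lags of the sample autocorrelation with root mean square error $\eps$ takes
\[
(1+o(1))\,\frac{NL}{2}\log_2\Big(1+\frac1{NT\eps^2}\Big)
\]
bits, provided $L=o(T)$ and both $N$ and $1/(T\eps^2)$ grow faster than $\log(NT/\eps)$. For $N$ independent unit-variance Gaussian series with a common spectral density of Sobolev smoothness $\beta$, under similar growth conditions, we find the local minimax risk around a continuous positive density as a function of $M$. It passes from Pinsker's bound at large memory to a multiple of $(TM)^{-\beta/(\beta+1)}$ that does not depend on the spectrum. The lower bounds come from an inequality showing that the Fisher information about all lags is paid for out of a single memory budget.
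\end{abstract}

Large simulations generate far more data than can be kept, so their time correlations have to be computed while they run. Doing this exactly for $L$ lags means holding the last $L$ snapshots, each as large as the simulation itself. Huang and Becker~\cite{HB} proposed to hold random projections of the snapshots instead, and derived error bounds from results on covariance matrix estimation. They ended by asking whether better estimators can be found by avoiding the covariance matrix.

Behind that question is a more basic one: for a given amount of memory, how accurate can \emph{any} estimator be? A general estimator may be nonlinear, may adapt to the spectrum as it learns it, and may mix different times in its state. This article gives an asymptotically exact answer for one-pass estimators. An optimal method keeps an independent quantized sketch of each recent snapshot, lets that sketch fade as it ages, and correlates it with the \emph{uncompressed} current snapshot.

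\paragraph{Contributions}
Memory is counted between time steps, and computation and read-only randomness are not charged. In this model we
\begin{enumerate}
\item bound the Fisher information that an $M$-bit estimator can collect about all lags of a stationary Gaussian process together (Proposition~\ref{prop:fisher});
\item determine, up to a factor $1+o(1)$, the memory needed to estimate the sample autocorrelation of arbitrary bounded data (Theorem~\ref{thm:acf}); and
\item determine the local minimax risk for the spectral density of independent Gaussian series, with its constant, as a function of memory (Theorem~\ref{thm:psd}).
\end{enumerate}
The sharp statements require the number of lags to be small compared with the length of the run, and both the dimension and the memory per lag to exceed a logarithm by an unbounded factor. Without these conditions we obtain the order of the minimax risk, up to a logarithm in one of its three terms (Corollary~\ref{cor:rates}).

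\paragraph{Background}
Molecular dynamics codes commonly use multiple-tau correlators~\cite{FS,RSVL}, which average old snapshots in time and so lose high frequencies at long lags. Correlation estimators that combine random projection with one-bit quantization are analyzed in~\cite{ZAMM}. These works, like~\cite{HB}, study particular methods.

With unlimited memory, sharp constants for spectral density estimation go back to Pinsker~\cite{P} and Efroimovich and Pinsker~\cite{EP}. Zhu and Lafferty~\cite{ZL} extended Pinsker's theorem to the case where the \emph{final estimate} must fit in $M$ bits. Memory limits for streams of independent samples have been studied for nonparametric regression~\cite{QL}, Gaussian means~\cite{WWD} and collision probabilities~\cite{CMVW}, the last of which also exhibits a tradeoff between memory and sample size. In our sharp results the final estimate occupies a negligible part of the memory. What is expensive is carrying the past forward until it can be compared with the present.

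The closest lower bound concerns two parties who exchange $M$ bits to estimate one correlation coefficient. The optimal variance near zero correlation is asymptotically $1/(2M\ln 2)$, by work of Hadar and Shayevitz~\cite{HS} and Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}. Such a bound can be applied to one lag at a time, but it does not show that different lags compete for the same bits, and our constants depend on that fact. We borrow from~\cite{HLPS} the device of adding public noise to move a bound away from the uncorrelated case. Combining a Fisher information bound with van Trees' inequality follows Barnes, Han and \"Ozg\"ur~\cite{BHO}. Charging a state for what it knows about each past input appears in~\cite{J,BGW}. We know of no earlier sharp memory bound for autocorrelation or spectral density estimation.

\section{Layered Sketching}\label{sec:sketch}

A \emph{layered sketch} is a random encoding of $\bx\in\R^N$ as a sequence of layers, such that any initial segment of the layers, together with the random seed, gives a reconstruction $\widehat\bx$. We say that the reconstruction has \emph{effective size} $m$ if, for all fixed $\bx,\by\in\R^N$,
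\begin{equation}\label{eq:effective}
\E\,\widehat\bx=\bx,\qquad \E\ip{\widehat\bx-\bx}{\by}^2\le \frac{\|\bx\|^2\|\by\|^2}{m}.
\end{equation}
It is convenient to measure storage in nats, one bit being $\ln2$ nats.

\paragraph{Intuition}
A Gaussian projection to $m$ dimensions has effective size of order $m$. If one projection is used for many similar snapshots, it makes nearly the same error on each, and averaging over time does not remove that error. In~\eqref{eq:effective} only $\bx$ is compressed. Every snapshot can therefore have its own randomness, and the errors average out whatever the data are.

\paragraph{Types of sketches}
We use two constructions. In both, the zero vector is stored with scalar $0$.
\begin{description}
\item[Sign sketch] Draw $\bg_1,\bg_2,\ldots$ independently and uniformly from the sphere of radius $\sqrt N$. Store the scalar $\|\bx\|$, and let layer $i$ be $\sign\ip{\bg_i}{\bx}$. From $j$ layers reconstruct
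\[
\widehat\bx=\frac{\|\bx\|}{j\gamma_N}\sum_{i\le j}\sign\ip{\bg_i}{\bx}\,\bg_i,
\]
where $\gamma_N$ is the mean absolute value of a coordinate of $\bg_1$. This is essentially the estimator of~\cite{ZDH}.

\item[Cap sketch] Fix $1\le h\le (N-1)\ln2$ and write $s=e^{-h/(N-1)}=\sin\phi$, so that $s\ge\frac12$. Fix a smallest set of unit vectors, the codebook, that comes within angle $\phi$ of every direction. Draw a Haar orthogonal matrix $O$, and put $\br_0=\bu=O\bx/\|\bx\|$. Given $\br_j$, let $\bc_j=0$ if $\|\br_j\|\le s^{j+1}$, and otherwise let $\bc_j$ be a codeword within angle $\phi$ of $\br_j$. Set
\[
\br_{j+1}=\br_j-s^j\cos\phi\;\bc_j,\qquad \bz_j=\bu-\br_j=\sum_{i<j}s^i\cos\phi\;\bc_i .
\]
Layer $j$ holds the index of $\bc_{j-1}$ and the scalar $\alpha_j=\|\bx\|/\ip{\bz_j}{\bu}$. From $j$ layers reconstruct $\widehat\bx=\alpha_jO^\top\bz_j$.
\end{description}
The cap sketch combines two known ideas: successive refinement by quantizing residuals~\cite{EC,NW}, and removal of bias by a random rotation and a stored scale~\cite{DRIVE,GL24}.

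\paragraph{Guarantees}
\begin{lemma}\label{lem:sketch}
The first $j$ layers of the sign sketch have effective size $2j/\pi$. Each layer of the cap sketch occupies $h+O(\ln N)$ nats and one scalar, and for every $k>0$ its first $\lceil k/h\rceil$ layers have effective size $N(e^{2k/N}-1)$.
\end{lemma}

\begin{proof}
The sign sketch is unbiased by symmetry, and its variance in direction $\by$ is at most $\|\bx\|^2\|\by\|^2/(j\gamma_N^2)$. A standard Gaussian vector has expected length at most $\sqrt N$, so $\gamma_N\ge\sqrt{2/\pi}$.

For the cap sketch we first bound the codebook. The area of a cap is at least the volume of its base, so a cap of angle $\phi'=(1-1/N)\phi$ covers a fraction at least $\sin^{N-1}\phi'/(2N)\ge e^{-h}/(2eN)$ of the sphere. The sphere has a $(\phi/N)$-net of size $e^{O(N\ln N)}$. With positive probability $O(e^hN^2\ln N)$ random caps of angle $\phi'$ cover this net, and their centers then form a codebook.

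Next, $\|\br_j\|\le s^j$ by induction. This is immediate for $\br_{j+1}$ if $\bc_j=0$. Otherwise $\|\br_j\|=as^j$ with $s\le a\le1$, and
\[
\|\br_{j+1}\|^2\le s^{2j}\big(a^2+(1-2a)\cos^2\phi\big).
\]
The bracket is convex in $a$, equals $s^2$ at $a=1$, and is at most $s^2$ at $a=s$ because $s\ge\frac12$.

So $\ip{\bz_j}{\bu}\ge1-s^j>0$, and the angle between $\bz_j$ and $\bu$ has sine at most $s^j$. By the choice of $\alpha_j$, the error $\widehat\bx-\bx$ is orthogonal to $\bx$ and has squared length at most $\|\bx\|^2/(s^{-2j}-1)$. Its law is invariant under orthogonal maps fixing $\bx$. Hence it has mean zero, and~\eqref{eq:effective} holds with $m=(N-1)(e^{2jh/(N-1)}-1)$. Finally, $n(e^{2k/n}-1)$ decreases in $n$.
\end{proof}

We call $k$ the \emph{budget} of the cap sketch.

\section{Approximating Autocorrelation with Fading Sketches}\label{sec:alg}

The data matrix $\X\in\R^{T\times N}$ has rows $\bx_1,\ldots,\bx_T$, with $T\ge2$. As in~\cite{HB}, its sample autocorrelation is
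\[
R_\tau=\frac1{N(T-\tau)}\sum_{t=1}^{T-\tau}\ip{\bx_t}{\bx_{t+\tau}} .
\]

\paragraph{One-pass estimators}
An \emph{$M$-bit estimator} has a random seed $U$ independent of the data, a fixed initial state $W_0$, and states
\[
W_t=f_t(W_{t-1},\bx_t,U)\in\{0,1\}^M .
\]
Its output is a function of $(W_T,U)$. The maps are arbitrary measurable functions. Throughout we write
\[
\kappa=M\ln 2
\]
for the memory in nats. Our basic estimator is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Autocorrelation from fading sketches}\label{alg}
\begin{algorithmic}[1]
\Require Number of lags $L<T$, numbers of layers $j_1\ge\cdots\ge j_L\ge1$, and $j_{L+1}=0$
\State $A_\tau\gets0$ for $\tau=1,\ldots,L$
\For{$t=1,\ldots,T$}
 \For{$\tau=1,\ldots,\min(L,t-1)$}
  \State Reconstruct $\widehat\bx_{t-\tau}$ from its $j_\tau$ stored layers
  \State $A_\tau\gets A_\tau+\ip{\widehat\bx_{t-\tau}}{\bx_t}$
  \State Discard all but the first $j_{\tau+1}$ layers of this sketch
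 \EndFor
 \State Store $j_1$ layers of a sketch of $\bx_t$, drawn with fresh randomness
\EndFor
\State \Return $\widehat R_\tau=A_\tau/(N(T-\tau))$ for $\tau=1,\ldots,L$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Suppose that $j_\tau$ layers have effective size $m_\tau$. For every fixed $\X$, the estimate $\widehat R_\tau$ is unbiased for $R_\tau$, and
\[
\E(\widehat R_\tau-R_\tau)^2\le\frac{1}{m_\tau N^2(T-\tau)^2}\sum_{t=1}^{T-\tau}\|\bx_t\|^2\|\bx_{t+\tau}\|^2 .
\]
\end{lemma}
\begin{proof}
The errors $\ip{\widehat\bx_t-\bx_t}{\bx_{t+\tau}}$ are centered and independent for different $t$. Apply~\eqref{eq:effective} to each.
\end{proof}

\begin{remark}[Finite precision]\label{rmk:bits}
Suppose $\|\bx_t\|^2\le B$ with $B\ge1$, and let $0<\zeta<1$. The stored scalars, and the coefficients with which they enter the output, are bounded by a polynomial in $N,T,B$. Rounding each scalar and accumulator to $O(\Lambda)$ nats, where $\Lambda=\ln(NTB/\zeta)$, therefore changes each output by at most $\zeta$. Then $n$ cap sketches with budgets $k_1,\ldots,k_n$, together with $O(n)$ accumulators, occupy
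\[
\big(1+O(\Lambda/h)\big)\Big(\sum_ik_i+nh\Big)
\]
nats. Let $\bar k$ be the average budget. If $\Lambda=o(\min\{N,\bar k\})$, the choice $h=\sqrt{\Lambda\min\{N,\bar k\}}$ makes this $(1+o(1))\sum_ik_i$.

For the Gaussian data of Section~\ref{sec:psd} we take $B$ and $1/\zeta$ to be a large fixed power of $NT$, and output the constant spectrum if some $\|\bx_t\|^2$ exceeds $B$. This adds $O(1/(NT))$ to the square root of the risk, which is negligible in all bounds below. We analyze the unrounded estimators from now on.
\end{remark}

\section{Theoretical Guarantees}

\subsection{An information inequality}

We begin with white noise. For later use, the machine may also see the previous $q$ snapshots free of charge.

\begin{lemma}\label{lem:white}
Let $\by_1,\ldots,\by_T$ be independent $\mathcal N(0,I_N)$ vectors, and let
\[
W_t=f_t(W_{t-1},\by_t,\by_{t-1},\ldots,\by_{t-q})\in\{0,1\}^M,
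\]
where arguments with nonpositive index are omitted. Let $v_1,\ldots,v_d$ be finitely supported orthonormal real sequences on the lags $\tau>q$, and put
\[
C_i=\sum_\tau v_i(\tau)\sum_{t=\tau+1}^T\ip{\by_{t-\tau}}{\by_t},\qquad V_i=\E\big(\E[C_i\mid W_T]\big)^2 .
\]
Then
\begin{equation}\label{eq:white}
\frac N2\sum_{i=1}^d\ln\frac1{1-V_i/(NT)}\le\kappa .
\end{equation}
If $q=0$ and $v_\tau$ is the indicator of lag $\tau$, for $1\le\tau\le L<T$, then also
\begin{equation}\label{eq:white2}
\frac N2\sum_{\tau=1}^L\frac{T-\tau}{T}\,\ln\frac1{1-V_\tau/(N(T-\tau))}\le\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Extend the sequence to $t\le0$ by further independent standard Gaussian vectors, which the machine never sees. Define
\[
\bz_{t,i}=\sum_\tau v_i(\tau)\by_{t-\tau},\qquad
G_t=(W_{t-1},\by_{t-1},\ldots,\by_{t-q}),\qquad
\bnu_{t,i}=\E[\bz_{t,i}\mid G_t],
\]
and $g_{t,i}=\E\|\bnu_{t,i}\|^2/N$. The added vectors are centered and independent of the data, so
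\[
\E[C_i\mid W_T]=\sum_{t=1}^T\E[\ip{\bz_{t,i}}{\by_t}\mid W_T].
\]

The final state is a function of $G_t$ and $\by_t,\ldots,\by_T$, and the latter vectors are independent of $(\bz_{t,i},G_t)$. Conditioning first on $(G_t,\by_t,\ldots,\by_T)$ gives
\[
\E[\ip{\bz_{t,i}}{\by_t}\mid W_T]=\E[\ip{\bnu_{t,i}}{\by_t}\mid W_T].
\]
The variables $\ip{\bnu_{t,i}}{\by_t}$ are martingale differences with variances $Ng_{t,i}$. Since conditional expectation is a contraction in $L^2$,
\begin{equation}\label{eq:V}
V_i\le N\sum_{t=1}^Tg_{t,i}.
\end{equation}

Now fix $t$. The vectors $\bz_{t,1},\ldots,\bz_{t,d}$ are independent standard Gaussians, independent of $\by_{t-1},\ldots,\by_{t-q}$. Writing $H$ for entropy and $I$ for mutual information,
\[
\kappa\ge H(W_{t-1})\ge I(\bz_{t,1},\ldots,\bz_{t,d};G_t)\ge\sum_iI(\bz_{t,i};G_t)\ge\frac N2\sum_i\ln\frac1{1-g_{t,i}} .
\]
The last step is the Gaussian rate--distortion bound, with $\E\|\bz_{t,i}-\bnu_{t,i}\|^2=N(1-g_{t,i})$. Averaging over $t$ and using~\eqref{eq:V} and Jensen's inequality gives~\eqref{eq:white}. In the second case $g_{t,\tau}=0$ for $t\le\tau$, and Jensen's inequality over the remaining $T-\tau$ times gives~\eqref{eq:white2}.
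\end{proof}

The sums $C_i$ are the scores of a stationary Gaussian model at white noise, so the lemma is a statement about Fisher information. We now move it to other spectra. A spectral density is an even, nonnegative, integrable function $S(\omega)=\sum_{\tau\in\mathbb Z}\rho_\tau e^{\mathrm i\omega\tau}$. We write $\X\sim S$ when the $N$ columns of $\X$ are independent centered stationary Gaussian series with autocovariance $\rho$.

\begin{proposition}\label{prop:fisher}
Let $P$ be a strictly positive even trigonometric polynomial of degree $q$, and let $S\ge P$ be a spectral density. With $v_i$ as in Lemma~\ref{lem:white}, put $\varphi_i(\omega)=2\sum_\tau v_i(\tau)\cos\omega\tau$, and let $\X\sim S+P\sum_i\theta_i\varphi_i$. For any $M$-bit estimator, let $J_i$ be the Fisher information of $(W_T,U)$ about $\theta_i$ at $\theta=0$. Then
\begin{equation}\label{eq:fisher}
\frac N2\sum_{i=1}^d\ln\frac1{1-J_i/(N(T+q))}\le\kappa .
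\end{equation}
In particular $\sum_iJ_i\le2(T+q)\kappa$, whatever $N$ and $d$ are.
\end{proposition}

\begin{proof}
By the Fej\'er--Riesz theorem, $P(\omega)=|\sum_{r=0}^qa_re^{\mathrm i\omega r}|^2$ with real $a_r$. For $\theta$ near zero, generate the data as
\[
\bx_t=\sum_{r=0}^qa_r\by_{t-r}+\mathbf n_t,
\]
where $\by_{1-q},\ldots,\by_T$ has spectral density $1+\sum_i\theta_i\varphi_i$, and $\mathbf n$ is independent of $\by$ with spectral density $S-P$. The law of $(\mathbf n,U)$ does not depend on $\theta$. At $\theta=0$ the $\by_t$ are white, and their score for $\theta_i$ is $C_i$, formed from these $T+q$ vectors. Hence
\[
J_i=\E\big(\E[C_i\mid W_T,U]\big)^2\le\E\big(\E[C_i\mid W_T,U,\mathbf n]\big)^2 .
\]
For fixed $(\mathbf n,U)$ the estimator is a machine of the kind in Lemma~\ref{lem:white}. Apply~\eqref{eq:white} with $T+q$ in place of $T$, and average over $(\mathbf n,U)$ by Jensen's inequality.
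\end{proof}

\paragraph{From information to risk}
We use two standard tools. The first is van Trees' inequality~\cite{GL95}. Let $\theta$ have a Lipschitz, compactly supported prior density $\pi$ with $I_i=\int(\partial_i\pi)^2/\pi$, and let $\bar J_i$ be the prior average of the Fisher information about $\theta_i$. For an affine function $\psi$ and any estimate $\widehat\psi$,
\begin{equation}\label{eq:vt}
\E(\widehat\psi-\psi(\theta))^2\ge\frac{(\partial_i\psi)^2}{\bar J_i+I_i}.
\end{equation}
If~\eqref{eq:fisher} holds at each point of the support, it holds for the $\bar J_i$ by convexity. Our priors are $\pi=\gamma\chi^2/\int\gamma\chi^2$, where $\gamma$ is the density of independent $\mathcal N(0,\sigma_i^2)$ variables and $\chi$ is a Lipschitz cutoff with values in $[0,1]$. By the triangle inequality in $L^2(\gamma)$,
\begin{equation}\label{eq:prior}
I_i\le\frac{(\sigma_i^{-1}+2\|\partial_i\chi\|_\infty)^2}{\int\gamma\chi^2}.
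\end{equation}
The second tool is the Salem--Zygmund bound. A centered Gaussian trigonometric polynomial $f$ of degree at most $L$ satisfies
\begin{equation}\label{eq:sz}
\E\|f\|_\infty\le C\sqrt{\ln(2L)\,\max_\omega\Var f(\omega)} .
\end{equation}

\subsection{Sample autocorrelation of arbitrary data}

For $0<\eps<1$, let $M^*(T,N,L,\eps)$ be the least $M$ for which some $M$-bit estimator has $\E(\widehat R_\tau-R_\tau)^2\le\eps^2$ for each $1\le\tau\le L$ and every fixed $\X$ with $\max_t\|\bx_t\|^2\le N$.

\begin{theorem}\label{thm:acf}
Put $m=1/(T\eps^2)$. Along any sequence of parameters with $1\le L=o(T)$ and $\ln(NT/\eps)=o(\min\{N,m\})$,
\[
M^*(T,N,L,\eps)=(1+o(1))\,\frac{NL}2\log_2\Big(1+\frac1{NT\eps^2}\Big).
\]
If in addition $m=o(N)$, this equals $(1+o(1))\,L/(2\ln2\cdot T\eps^2)$.
\end{theorem}

\begin{proof}
Write $\Lambda=\ln(NT/\eps)$.

\emph{Upper bound.} Run Algorithm~\ref{alg} with cap sketches, all of budget $k=\frac N2\ln(1+m'/N)$, where $m'=1/((T-L)(\eps-\zeta)^2)$ and $\zeta=\eps/T$. By Lemmas~\ref{lem:sketch} and~\ref{lem:alg} the root mean square error is at most $\eps-\zeta$ before rounding. We have $m'=(1+o(1))m$ and $k\ge\frac{\ln2}2\min\{N,m\}$. By Remark~\ref{rmk:bits} the memory is $(1+o(1))Lk$ nats.

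\emph{Reduction to Gaussian data.} Take an $M$-bit estimator with the required accuracy, and clip its outputs to $[-1,1]$. Put $\delta=(\Lambda/\min\{N,m\})^{1/4}=o(1)$. Divide the input by $\sqrt{1+\delta}$ and multiply the output by $1+\delta$. If $\X\sim S$ with $\rho_0=1$, the rescaled input is admissible except with probability $Te^{-\delta^2N/8}=o(\eps^4)$. The error $e_\tau=\widehat R_\tau-R_\tau$ has bounded fourth moment. By Cauchy--Schwarz, uniformly in such $S$ and in $\tau$,
\begin{equation}\label{eq:gaussacc}
\E e_\tau^2\le(1+o(1))\eps^2 .
\end{equation}
Passing to subsequences, we may assume that $m/N\to\infty$ or that $m/N$ is bounded.

\emph{The case $m/N\to\infty$.} Take $S=1$. The sum $N(T-\tau)R_\tau$ has variance $N(T-\tau)$, so its mean square error given $(W_T,U)$ is at least $N(T-\tau)-V_\tau$, where $V_\tau$ is averaged over $U$. By~\eqref{eq:gaussacc},
\[
1-\frac{V_\tau}{N(T-\tau)}\le(1+o(1))\frac Nm .
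\]
Inequality~\eqref{eq:white2}, averaged over $U$, gives $\kappa\ge(1-o(1))\frac{NL}2\ln(m/N)$, as required.

\emph{The case of bounded $m/N$.} Let $S_\theta=1+2\sum_{\tau\le L}\theta_\tau\cos\omega\tau$ and $\sigma_\tau^2=1/(Lm)$. Let $\chi$ fall linearly from $1$ to $0$ as $\|S_\theta-1\|_\infty$ goes from $\delta/2$ to $\delta$. By~\eqref{eq:sz} this norm has Gaussian mean $O(\sqrt{\Lambda/m})=o(\delta)$, so $\int\gamma\chi^2\to1$. Also $\|\partial_\tau\chi\|_\infty\le4/\delta=o(\sqrt m)$. Thus~\eqref{eq:prior} gives $I_\tau=O(Lm)=o(Tm)$, which is also $o(NT)$.

We claim that $e_\tau$ is almost orthogonal to the sampling error $Z=R_\tau-\theta_\tau$. Let $\Sigma$ be the covariance matrix of a column of $\X$, whose eigenvalues lie in $[1-\delta,1+\delta]$. Let $D=\partial\Sigma/\partial\theta_\tau$, so that $\|D\|_F^2=2(T-\tau)$. Given $\theta$, the variance of $Z$ and the Fisher information in the full data are, respectively,
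\[
\frac{\tr\big((D\Sigma)^2\big)}{2N(T-\tau)^2}\le\frac{1+o(1)}{NT},
\qquad
\frac N2\tr\big((D\Sigma^{-1})^2\big)\le(1+o(1))NT .
\]
Let $\Gamma$ be the derivative in $\theta_\tau$ of the logarithm of the joint density of $(\theta,\X)$. Then $\E\Gamma^2\le(1+o(1))NT$. Integration by parts in $\theta_\tau$ gives $\E[Z\Gamma]=1$. It also gives $\E[e_\tau\Gamma]=0$, since $e_\tau$ is a function of $(\X,U)$ only. It follows that $\E(Z-\Gamma/(NT))^2=o(1/(NT))$, and hence $\E[e_\tau Z]=o(\eps/\sqrt{NT})$. Therefore
\[
\E(\widehat R_\tau-\theta_\tau)^2=\E(e_\tau+Z)^2\le(1+o(1))\Big(\eps^2+\frac1{NT}\Big)=(1+o(1))\frac{N+m}{NTm}.
\]
By~\eqref{eq:vt} and the bound on $I_\tau$, we get $\bar J_\tau/(NT)\ge(1-o(1))\,m/(N+m)$, uniformly in $\tau$. Proposition~\ref{prop:fisher}, with the constant $P=1-\delta$, now gives
\[
\kappa\ge\frac N2\sum_{\tau=1}^L\ln\frac1{1-(1-\delta)^2\bar J_\tau/(NT)}\ge(1-o(1))\frac{NL}2\ln\Big(1+\frac mN\Big).\qedhere
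\]
\end{proof}

Thus, within the range of the theorem, a longer simulation needs \emph{less} memory for the same lags and the same accuracy.

\subsection{Power spectral density}\label{sec:psd}

For $f(\omega)=\sum_{\tau\in\mathbb Z}f_\tau e^{\mathrm i\omega\tau}$, write $\|f\|^2=\sum_\tau|f_\tau|^2$ and $|f|_\beta^2=\sum_\tau|\tau|^{2\beta}|f_\tau|^2$. Fix $\beta,Q>0$ and a continuous, strictly positive spectral density $S_0$ with unit variance and $|S_0|_\beta<\infty$. For $0<\eta\le\infty$, let $\mathcal S_\eta$ be the set of spectral densities $S$ with
\[
\rho_0=1,\qquad |S-S_0|_\beta^2\le Q,\qquad |S(\omega)-S_0(\omega)|\le\eta S_0(\omega)\ \text{ for all }\omega .
\]
The choice $S_0=1$, $\eta=\infty$ gives the usual Sobolev class. The minimax risk is
\[
\risk_\eta=\inf_{M\text{-bit estimators}}\ \sup_{S\in\mathcal S_\eta}\ \E_{\X\sim S}\|\widehat S-S\|^2 .
\]

The answer is described by an allocation of memory over age and frequency. For $0\le u\le1$ and $\lambda>0$ put
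\[
w(u)=1-u^\beta,\qquad b(u,\omega)=\arsinh\big(\lambda\,w(u)S_0(\omega)\big),
\]
and abbreviate $\iint f=\frac1\pi\int_0^1\int_0^\pi f\,\mathrm d\omega\,\mathrm du$. Define positive real numbers $L$, $\lambda$ and $\risk^*$ by
\begin{equation}\label{eq:def}
NL\iint b=\kappa,\qquad
\frac{L^{2\beta+1}}{\lambda NT}\iint u^\beta S_0e^b=Q,\qquad
\risk^*=\frac{L}{\lambda NT}\iint S_0e^b .
\end{equation}
Here $L$ is the largest lag used, and $b(u,\omega)$ is the number of nats spent on a scalar coefficient of age $uL$ and frequency $\omega$.

The solution is unique. Indeed $e^b/\lambda=wS_0+\sqrt{w^2S_0^2+\lambda^{-2}}$ decreases in $\lambda$, so the second equation makes $L$ an increasing function of $\lambda$. The left side of the first equation then increases continuously from $0$ to $\infty$. The equations also give
\begin{equation}\label{eq:orders}
M\asymp NL\ln(1+\lambda),\qquad L^{2\beta+1}\asymp NT\min\{1,\lambda\},\qquad \iint S_0e^b\asymp1+\lambda,
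\end{equation}
and hence $L\asymp\min\{(TM)^{1/(2\beta+2)},(NT)^{1/(2\beta+1)}\}$.

\begin{theorem}\label{thm:psd}
Suppose that $T\to\infty$, $L=o(T)$ and $\ln(NT)=o(\min\{N,M/L\})$.
\begin{enumerate}
\item[(a)] For every fixed $0<\eta<\infty$,
\[
1\le\liminf\frac{\risk_\eta}{\risk^*}\le\limsup\frac{\risk_\eta}{\risk^*}\le(1+\eta)^2 .
\]
The estimator giving the upper bound uses $S_0$ to choose $L$ and to allocate its memory.
\item[(b)] If also $M=o(NL)$, then for every fixed $0<\eta\le\infty$,
\[
\risk_\eta=(1+o(1))\,(\beta+1)\,Q^{\frac1{\beta+1}}\left(\frac{\beta}{(\beta+1)^2\,TM\ln2}\right)^{\frac\beta{\beta+1}} .
\]
This is attained by Algorithm~\ref{alg} followed by a lag window, with no knowledge of $S_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $L\to\infty$, and put $\ell=\lfloor\sqrt L\rfloor$. The families $b/\lambda$ and $e^b/(1+\lambda)$, indexed by $\lambda>0$, are uniformly bounded and equicontinuous. Their Riemann sums therefore converge uniformly in $\lambda$. We will use the identity
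\begin{equation}\label{eq:identity}
1-e^{-2b}=2\lambda wS_0e^{-b},
\end{equation}
which together with~\eqref{eq:def} gives
\begin{equation}\label{eq:split}
\risk^*=QL^{-2\beta}+\mathcal V,\qquad
\mathcal V=\frac L{\lambda NT}\iint wS_0e^b=\frac{2L}{NT}\iint\frac{w^2S_0^2}{1-e^{-2b}} .
\end{equation}
Both bounds use the orthonormal sine basis of $\R^\ell$,
\[
\psi_j(r)=\sqrt{\tfrac2{\ell+1}}\,\sin(\omega_jr),\qquad\omega_j=\frac{\pi j}{\ell+1},\qquad1\le j,r\le\ell,
\]
extended by zero to $\mathbb Z$. If $P$ is a fixed even trigonometric polynomial and $P*$ denotes convolution with its coefficients, then
\begin{equation}\label{eq:eigen}
\|P*\psi_j-P(\omega_j)\psi_j\|_2=O(\ell^{-1/2})
\end{equation}
uniformly in $j$. This holds because the difference has $O(1)$ nonzero entries, all near the two ends and each of size $O(\ell^{-1/2})$.

\medskip\noindent\emph{Lower bound: the prior.}
Fix $0<\eta\le\infty$ and a small $\delta\in(0,\eta)$. Choose an even trigonometric polynomial $P$, of degree $q$ say, with $(1-2\delta)S_0\le P\le(1-\delta)S_0$. Divide the lags in $(\delta L,L]$ into runs of $\ell$ consecutive integers, discarding fewer than $\ell$ of them. Put a translate of the sine basis on each run. This gives orthonormal sequences $v_i$, each with a frequency $\omega_i$ and a position $u_i$, defined as the first lag of its run divided by $L$. Write $S_i=S_0(\omega_i)$ and $b_i=b(u_i,\omega_i)$, and set
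\[
S_\theta=S_0+P\sum_i\theta_i\varphi_i,\qquad
p_i=2\lambda u_i^\beta S_ie^{-b_i},\qquad
\sigma_i^2=\frac1{NTp_i}.
\]
Once $\delta L>q$, the density $S_\theta$ has unit variance, and its autocovariance at positive lags is that of $S_0$ plus $\sum_i\theta_i\,P*v_i$. By~\eqref{eq:orders}, $\max_i\sigma_i^2=O(L^{-2\beta-1})$, with a constant depending on $\delta$.

Under the Gaussian law $\gamma$, bound~\eqref{eq:sz} gives $\E\|S_\theta-S_0\|_\infty=O(L^{-\beta}\sqrt{\ln L})=o(1)$. By~\eqref{eq:eigen} and~\eqref{eq:def},
\begin{align*}
\E|S_\theta-S_0|_\beta^2&=(2+o(1))L^{2\beta}\sum_i\sigma_i^2u_i^{2\beta}P(\omega_i)^2\\
&\le\big((1-\delta)^2+o(1)\big)\frac{L^{2\beta}}{\lambda NT}\sum_iu_i^\beta S_ie^{b_i}\le\big((1-\delta)^2+o(1)\big)Q .
\end{align*}
The function $|S_\theta-S_0|_\beta$ is $O(L^\beta)$-Lipschitz in $\theta$, so its variance is $O(1/L)$ by the Gaussian Poincar\'e inequality.

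Let $\chi$ be the product of two piecewise linear cutoffs. The first falls from $1$ to $0$ as $|S_\theta-S_0|_\beta$ goes from $(1-\delta/2)\sqrt Q$ to $\sqrt Q$. The second does so as $\|S_\theta-S_0\|_\infty$ goes from $\frac\delta2\min S_0$ to $\delta\min S_0$. On the support of $\chi$ we have $S_\theta\in\mathcal S_\eta$ and $S_\theta\ge P$. Moreover $\int\gamma\chi^2\to1$, and $\|\partial_i\chi\|_\infty=O(L^\beta+\sqrt\ell)=o(1/\sigma_i)$. Thus~\eqref{eq:prior} gives $I_i\le(1+o(1))NTp_i$, uniformly in $i$.

\medskip\noindent\emph{Lower bound: spending the memory.}
Take any $M$-bit estimator and put $g_i=\bar J_i/(N(T+q))$. By Proposition~\ref{prop:fisher},
\begin{equation}\label{eq:budget}
\sum_i\ln\frac1{1-g_i}\le\frac{2\kappa}N=2L\iint b .
\end{equation}
Let $\widehat\rho_\tau$ be the mean of $\widehat S(\omega)\cos\omega\tau$ over the circle. Bessel's inequality gives $\|\widehat S-S\|^2\ge2\sum_i\ip{\widehat\rho-\rho}{v_i}^2$. By~\eqref{eq:eigen}, the derivative of $\ip{\rho}{v_i}$ in $\theta_i$ is $P(\omega_i)+o(1)$. So~\eqref{eq:vt} yields
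\begin{equation}\label{eq:bayes}
\E\|\widehat S-S_\theta\|^2\ge\big((1-2\delta)^2-o(1)\big)\frac2{NT}\sum_i\frac{S_i^2}{g_i+p_i}.
\end{equation}
Let $g_i^*=1-e^{-2b_i}$. By~\eqref{eq:identity}, $g_i^*+p_i=2\lambda S_ie^{-b_i}$. The convex function $g\mapsto S_i^2/(g+p_i)$ lies above its tangent at $g_i^*$. Using also $1-x\le\ln(1/x)$, we get
\[
\frac{S_i^2}{g_i+p_i}\ge\frac{S_ie^{b_i}}{2\lambda}-\frac{1-(1-g_i)e^{2b_i}}{4\lambda^2}
\ge\frac{S_ie^{b_i}}{2\lambda}-\frac1{4\lambda^2}\Big(\ln\frac1{1-g_i}-2b_i\Big).
\]
Summing and applying~\eqref{eq:budget},
\[
\sum_i\frac{S_i^2}{g_i+p_i}\ge\frac1{2\lambda}\bigg[\sum_iS_ie^{b_i}-\Big(L\iint\frac b\lambda-\sum_i\frac{b_i}\lambda\Big)\bigg]
\ge\big(1-C\delta-o(1)\big)\frac L{2\lambda}\iint S_0e^b .
\]
In the last step the sums are Riemann sums over $\delta\le u\le1$, and $C$ depends only on $\beta$ and $S_0$. Insert this in~\eqref{eq:bayes}, pass to the limit, and then let $\delta\to0$. This proves $\liminf\risk_\eta/\risk^*\ge1$.

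\medskip\noindent\emph{Upper bound: bias and sampling variance.}
Let $w_\tau=1$ for $\tau\le\ell$, let $w_\tau=w(\tau/L)$ for $\ell<\tau<L$, and let $w_\tau=0$ otherwise. We use
\[
\widehat S(\omega)=1+2\sum_{1\le\tau<L}w_\tau\widehat R_\tau\cos\omega\tau,
\]
where $\widehat R_\tau$ is unbiased for $R_\tau$ given the data. Uniformly on $\mathcal S_\infty$, the squared bias is
\[
2\sum_{\tau\ge1}(1-w_\tau)^2\rho_\tau^2\le2L^{-2\beta}\sum_{\tau>\ell}\tau^{2\beta}\rho_\tau^2\le(Q+o(1))L^{-2\beta},
\]
because the tail of the series for $|S_0|_\beta^2$ tends to zero. By~\eqref{eq:split}, it remains to compare the variance $2\sum_\tau w_\tau^2\Var\widehat R_\tau$ with $\mathcal V$. We have $\Var\widehat R_\tau=\Var R_\tau+\E(\widehat R_\tau-R_\tau)^2$, and the Gaussian fourth moment formula gives
\begin{equation}\label{eq:bartlett}
\Var R_\tau\le\frac{\sum_{r\in\mathbb Z}(\rho_r^2+|\rho_{r+\tau}\rho_{r-\tau}|)}{N(T-\tau)}\le\frac{\|S\|^2+O(\tau^{-\beta})}{N(T-\tau)}
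\end{equation}
uniformly on $\mathcal S_\infty$. Passing to subsequences, assume that $\lambda\to0$ or that $\lambda$ is bounded away from zero.

\medskip\noindent\emph{Upper bound when $\lambda\to0$.}
By~\eqref{eq:orders} this is the case $M=o(NL)$. Here $b\sim\lambda wS_0$ and $e^b\to1$, so~\eqref{eq:def} becomes
\begin{equation}\label{eq:small}
\kappa\sim\frac{\beta\lambda NL}{\beta+1},\qquad
L^{2\beta+2}\sim\frac{(\beta+1)^2}\beta QT\kappa,\qquad
\mathcal V\sim\frac{\beta^2L^2}{(\beta+1)^2T\kappa}\sim\beta QL^{-2\beta}.
\end{equation}
Run Algorithm~\ref{alg} with cap sketches of budgets $k_\tau=(1-o(1))\kappa w_\tau/\sum_rw_r$. These are nonincreasing, and they fit in memory by Remark~\ref{rmk:bits}. The effective sizes are at least $2k_\tau$, and $\E\|\bx_t\|^2\|\bx_{t+\tau}\|^2\le N^2+2N$. By Lemma~\ref{lem:alg} and~\eqref{eq:bartlett}, the variance is at most
\[
(1+o(1))\frac{(\sum_\tau w_\tau)^2}{T\kappa}+O\Big(\frac L{NT}\Big)=(1+o(1))\mathcal V,
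\]
uniformly on $\mathcal S_\infty$. By~\eqref{eq:small}, $\risk^*\sim(\beta+1)QL^{-2\beta}$, which is the expression in (b). The estimator may use the asymptotic value of $L$ from~\eqref{eq:small}, which does not involve $S_0$. This proves (b).

\medskip\noindent\emph{Upper bound when $\lambda$ is bounded away from zero.}
Now $\eta<\infty$, and we sketch after a short transform in time. Round the incoming data to $O(\ln(NT))$ bits per entry, which has a negligible effect as in Remark~\ref{rmk:bits}. Keep the last $\ell$ snapshots, and compute the lags $\tau\le\ell$ from them directly. This takes $O(\ell N\ln(NT))=o(\kappa)$ nats, because $NL=O(\kappa)$ and $L\asymp(NT)^{1/(2\beta+1)}$.

Cut time into blocks of length $\ell$. When a block $\bx_{t+1},\ldots,\bx_{t+\ell}$ is complete, store independent cap sketches of the vectors $\bxi_j=\sum_r\psi_j(r)\bx_{t+r}$. For a lag $\ell<\tau<L$, reconstruct $\widehat\bxi_j$ with budget $Nb(\tau/L,\omega_j)$, put $\widehat\bx_{t+r}=\sum_j\psi_j(r)\widehat\bxi_j$, and accumulate as in Algorithm~\ref{alg}.

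A block that ended $a$ steps ago is needed only for lags greater than $a$. The budgets held at any time therefore total at most
\[
N\sum_{0\le r<L/\ell}\ \sum_{j=1}^\ell b(r\ell/L,\omega_j)=(1+o(1))\kappa .
\]
The equality is uniform in $\lambda$. Indeed $b$ decreases in $u$, and concavity of $\arsinh$ shows that $\max b=O(\iint b)$ and that $b$ changes by a factor $1+o(1)$ between neighboring frequencies. By Remark~\ref{rmk:bits}, everything fits in $M$ bits once the budgets are multiplied by a suitable factor $1-o(1)$. By concavity this changes $1-e^{-2b}$ only by a factor $1-o(1)$, so we suppress it.

At lag $\tau$, one block contributes the error $\sum_j\ip{\widehat\bxi_j-\bxi_j}{\bxi_j'}$ to the accumulator, where $\bxi_j'=\sum_r\psi_j(r)\bx_{t+r+\tau}$ and terms beyond time $T$ are omitted. Since $S\le(1+\eta)S_0$, uniform approximation of $S_0$ and~\eqref{eq:eigen} show that the coordinates of $\bxi_j$ and $\bxi'_j$ have variance at most $(1+\eta+o(1))S_0(\omega_j)$. The only exception is at most one truncated block, whose variances are bounded and whose relative contribution is $O(\ell/T)$. For the other blocks,
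\[
\E\|\bxi_j\|^2\|\bxi_j'\|^2\le\big((1+\eta)^2+o(1)\big)N^2S_0(\omega_j)^2 .
\]
Lemma~\ref{lem:sketch} and~\eqref{eq:bartlett} now give, for $\ell<\tau<L$,
\[
\Var\widehat R_\tau\le\frac{(1+\eta)^2+o(1)}{NT}\cdot\frac1\ell\sum_{j=1}^\ell S_0(\omega_j)^2\Big(1+\frac1{e^{2b(\tau/L,\omega_j)}-1}\Big).
\]
The bracket equals $1/(1-e^{-2b})$. Multiply by $2w_\tau^2$, use~\eqref{eq:identity}, and sum over $\tau$. The result is at most $((1+\eta)^2+o(1))\mathcal V$. The lags $\tau\le\ell$ add $O(\ell/(NT))=o(\mathcal V)$. This completes the proof of (a).
\end{proof}

\begin{remark}[The two ends of the tradeoff]
When $M/(NL)\to\infty$ we have $e^b/\lambda\to2wS_0$, and~\eqref{eq:def} gives
\[
\risk^*\sim\big((2\beta+1)Q\big)^{\frac1{2\beta+1}}\left(\frac{2\beta\|S_0\|^2}{(\beta+1)NT}\right)^{\frac{2\beta}{2\beta+1}},
\]
the classical Pinsker-type bound. Its factor $\|S_0\|^2$ is the sum of squared autocorrelations, which is large for a spectrum with sharp peaks. This factor is absent from Theorem~\ref{thm:psd}(b). When memory is the bottleneck, a peaked spectrum is asymptotically no harder to estimate than a flat one.
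\end{remark}

Without any growth conditions, the same arguments give the order of the risk.

\begin{corollary}\label{cor:rates}
Let $S_0=1$. For all $T\ge2$ and $N,M\ge1$, put $r=(NT)^{-\frac{2\beta}{2\beta+1}}+(TM)^{-\frac\beta{\beta+1}}$. Then
\[
c\Big(r+\min\{T,M\}^{-2\beta}\Big)\le\risk_\infty\le C\Big(r+\min\Big\{T,\frac M{\ln(NT)}\Big\}^{-2\beta}\Big),
\]
where $c,C>0$ depend only on $\beta$ and $Q$.
\end{corollary}

\begin{proof}
Put $K_0=\min\{(TM)^{1/(2\beta+2)},(NT)^{1/(2\beta+1)},T\}$. For the upper bound take $K=\lfloor\min\{K_0/2,c'M/\ln(NT)\}\rfloor$ with a small constant $c'$. If $K=0$, output the constant $1$. Otherwise run Algorithm~\ref{alg} on $K$ lags, with sign sketches of $\lfloor M/(2K)\rfloor$ bits and all weights equal to one. By Lemma~\ref{lem:alg} and~\eqref{eq:bartlett} the risk is
\[
O\Big(K^{-2\beta}+\frac K{NT}+\frac{K^2}{TM}\Big)=O(K^{-2\beta}).
\]

For the lower bound, let $K$ be any integer above a sufficiently large constant. Use $P=\frac12$, the indicators of the lags in $(K,2K]$, and $\sigma_i^2=\sigma^2=c'K^{-2\beta-1}$. With cutoffs as in Theorem~\ref{thm:psd}, we have $\int\gamma\chi^2\ge\frac12$ and $I_i=O(K^{2\beta+1})$. By~\eqref{eq:vt} and Cauchy--Schwarz, the risk is at least a constant times $K^2/(\sum_i\bar J_i+K^{2\beta+2})$. Proposition~\ref{prop:fisher} gives $\sum_i\bar J_i\le\min\{2T\kappa,NTK\}$, and the sum vanishes if $K\ge T$. Taking $K\ge K_0$ with $K\asymp K_0$ gives the lower bound $cK_0^{-2\beta}$.

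Finally take $K\ge M$ with $K\asymp M$. Since $\pi\le2\gamma$, any ball of radius $\sigma\sqrt K/10$ in $\R^K$ has prior probability at most $2(e/100)^{K/2}$. Given the seed, the estimator has at most $2^K$ possible outputs. With probability at least $\frac12$ its error is therefore at least a constant times $\sigma\sqrt K$, which gives the lower bound $cM^{-2\beta}$.
\end{proof}

\section{Comparison with Baseline Methods}

The comparisons here are calculations. We have not run numerical experiments. As in Theorem~\ref{thm:acf}, let $m=1/(T\eps^2)$, and suppose that $m\ll N$.

\begin{description}
\item[Exact delay line] Keeping the last $L$ snapshots takes $NL$ words.

\item[Gaussian block sketch] The method of~\cite{HB} uses blocks of length $T_0>L$ and one projection with $m_0$ rows per block, so it holds $m_0T_0$ words. Suppose that all snapshots equal one vector of squared norm $N$. Each block then estimates $R_\tau=1$ with variance $2/m_0$, and the average over blocks has variance $2T_0/(m_0T)$. Error $\eps$ thus requires $m_0T_0\ge2L^2m$ words. In the worst case this exceeds the optimum by a factor of order $L$, even if a word is counted as one bit.

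\item[Fading sign sketch] By Lemmas~\ref{lem:sketch} and~\ref{lem:alg}, Algorithm~\ref{alg} with sign sketches needs $(1+o(1))\frac\pi2Lm$ bits. This is within a factor $\pi\ln2\approx2.18$ of the best possible one-pass estimator.
\end{description}

\begin{table}[H]
\centering
\begin{tabular}{llr}
\toprule
Method & Leading term of worst-case memory & Example\\
\midrule
Exact delay line & $NL$ words & 24 TB\\
Gaussian block sketch & at least $2L^2m$ words & 1.6 TB\\
Fading sign sketch & $\frac\pi2Lm$ bits & 20 MB\\
Optimum (Theorem~\ref{thm:acf}) & $Lm/(2\ln2)$ bits & 9 MB\\
\bottomrule
\end{tabular}
\caption{Leading terms evaluated at $N=3\cdot10^9$, $T=10^5$, $L=10^3$ and $\eps=10^{-5}$, with 64-bit words.}
\end{table}

These savings concern memory only. A direct implementation of the sign sketch takes $O(NLm)$ operations per time step. This is comparable to a dense Gaussian block sketch of the same worst-case accuracy, but much slower than a fast Johnson--Lindenstrauss transform. The cap sketch is meant to identify the constant, and we make no claim that it is practical.

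\section{Conclusions}

Whatever a one-pass estimator does, its information about lag $\tau$ is limited by how well its state recalls the snapshot of $\tau$ steps ago, and all these recollections share the same $M$ bits. Fading sketches meet this limit asymptotically, both for the sample autocorrelation of bounded data and for the spectral density of independent Gaussian series. Under the stated growth conditions, this determines how much memory can be saved by leaving the framework of~\cite{HB}.

Three questions remain open: the exact constant when the memory per lag is only logarithmic, the exact value of running the simulation several times, and whether the optimal memory can be reached with nearly linear work per snapshot.

\end{document}
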